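\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Cad}{C_k^{\mathrm{ad}}}
\newcommand{\Cdet}{C_k^{\mathrm{det}}}

\title{A short proof of the dependence correction\\ for truncated step-up tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ditzhaus and Janssen bounded the false discovery rate (FDR) of truncated step-up
tests in three situations: independence, dependence with deterministic critical
values, and dependence with an estimated number of true hypotheses. We derive all
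three bounds from one elementary estimate of the critical values. The estimator
and the generating function are removed before any expectation is taken, so that
no martingale, auxiliary measure or integration by parts is needed. The original
smallness conditions and the absolute continuity assumption become unnecessary,
and the adaptive correction factor is reduced. Two of the bounds require a
condition on the upper cut-off which the original proof uses without stating it.
We show that they can fail without this condition, and that our argument yields
each original bound for every choice of tuning parameters for which it is true.
\end{abstract}

\section{Introduction and motivation}\label{sec:intro}

Genome studies produce a large number of tests whose joint distribution is rarely
known. Consider hypotheses $H_1,\ldots,H_m$ with $p$-values
$p=(p_1,\ldots,p_m)$, order statistics $p_{1:m}\le\ldots\le p_{m:m}$ and
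empirical distribution function $\widehat F_m$. The true hypotheses are indexed
by a set $I_0$ of size $m_0$, and their $p$-values are uniform on $(0,1)$. Given
critical values $0\le\widehat\alpha_{1:m}\le\ldots\le\widehat\alpha_{m:m}$, which
may be measurable functions of $p$, the step-up (SU) test computes
\begin{equation}\label{eq:SU}
R=\max\{j:p_{j:m}\le\widehat\alpha_{j:m}\}
 =\max\{j:m\widehat F_m(\widehat\alpha_{j:m})\ge j\}
\end{equation}
and rejects $H_i$ iff $p_i\le\widehat\alpha_{R:m}$. If no such $j$ exists, then
$R=0$ and nothing is rejected. With $V$ the number of rejected true hypotheses,
the false discovery rate is $\FDR=\E(V/R)$, where $0/0=0$. The benchmark model is
the following.

\medskip
\noindent\textbf{Basic independence assumption (BI):} \textit{For every
$i\in I_0$, the $p$-value $p_i$ is independent of the vector $(p_l)_{l\ne i}$.}
\medskip

For the critical values $j\alpha/m$ with $0<\alpha<1$, Benjamini and Hochberg
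\cite{BH} obtained $\FDR\le\alpha m_0/m$ under BI. Benjamini and Yekutieli
\cite{BY} showed that arbitrary dependence costs at most the factor
$\sum_{i\le m}1/i$. Ditzhaus and Janssen \cite{DJ} lowered this cost for sparse
signals by freezing the critical values beyond an index $k$. Their main result,
Theorem 3.1 of \cite{DJ}, also admits a nonlinear generating function $g$ and an
estimator of $m_0$, such as the one of Storey et al.\ \cite{STS}.

Their proof has three separate parts. Under BI it quotes an identity from the
reverse martingale approach of Heesen and Janssen \cite[Lemma 7.1]{HJ}. For
deterministic critical values under dependence, it represents $g$ by a discrete
measure, quotes another part of that lemma and sums by parts. For adaptive
critical values it builds a second measure from the derivative of $g$, performs a
random change of scale and integrates by parts. The dependence part of the lemma
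can be exchanged for the shape function bound of Blanchard and Roquain
\cite[Lemma 3.2]{BR}, or for the e-value argument of Wang and Ramdas \cite{WR}.
This shortens the probabilistic step, but a measure or calibrator still has to be
constructed and its mass estimated. We are not aware of another proof of the
whole theorem. This leads to the question:
\begin{itemize}
\item Do truncation, nonlinearity and adaptivity need any probabilistic argument
of their own?
\end{itemize}
The answer is no.

\subsection{One envelope for all three bounds}\label{sec:idea}

Whatever the estimator does, the critical values of \cite{DJ} stay below a
deterministic envelope $c_j$, and this envelope satisfies
\begin{equation}\label{eq:line}
c_j\le a\min(j,s)
\end{equation}
for explicit constants $a$ and $s$. Attach to the index $j$ the rectangle
$[0,c_j]\times[0,1/j]$. Under BI, a true hypothesis adds at most the area of the
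\emph{largest} rectangle to the FDR. Under arbitrary dependence, it adds at most
the area of their \emph{union}. Both areas can be read off from \eqref{eq:line}:
they are at most $a$ and $a\,h(s)$, respectively, where
\begin{equation}\label{eq:h}
h(x)=\int_0^x\frac{\mathrm dz}{\lceil z\rceil},\qquad
h(n)=\sum_{i=1}^n\frac1i\quad(n\in\mathbb N),\qquad
h(x)\le1+\log x\quad(x\ge1).
\end{equation}
Thus the harmonic factor and the logarithmic factor of \cite{DJ} come from the
same integral.

The two area estimates rest on known ideas, which we reprove in a few lines. The
first replaces one $p$-value by zero; see \cite{BY}, the second proof of Theorem 1
in Wang \cite{Wang}, and Gao and Roquain \cite[Theorem 3.1]{GR} for capped
adaptive tests. The second is the pointwise staircase bound behind the
Benjamini--Yekutieli factor; see the second proof of Theorem 4 in \cite{Wang},
Ramdas \cite[Section 6]{Ramdas} and \cite[Section 6.6]{CI}. That only an upper
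bound for the rejection threshold matters is the self-consistency principle of
\cite{BR}. For the plain Benjamini--Hochberg test our proof reduces to these two
short arguments, and we claim no novelty there. The simplification lies in the
reduction to \eqref{eq:line}. It replaces all three constructions described
above, so that the general theorem is only a few lines away from its classical
special case.

\subsection{Overview}

Section \ref{sec:tests} recalls the truncated tests. Section \ref{sec:main}
states the theorem of Ditzhaus and Janssen together with the two area bounds.
Section \ref{sec:misc} discusses a cut-off condition that is missing from the
statement in \cite{DJ}; the proof of the main theorem does not depend on that
section. The proofs are given in Section \ref{sec:proofs} and use no result from
the literature.

\section{Sparsity SU tests}\label{sec:tests}

Let $g:[0,\infty)\to[0,\infty]$ be non-decreasing and left continuous, with
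$g(0)=0$ and $g(t)>0$ for $t>0$. A function given only on $[0,1]$ is continued as
a constant. Fix $k\in\{1,\ldots,m\}$ and $C,\delta,\lambda\in(0,1]$, where
$\lambda=1$ is allowed only if $g(k/(Cm))<1$. Let $\widehat m_0=\widehat m_0(p)$
be an estimator with $Cm\le\widehat m_0\le m/\delta$. The \emph{deterministic
case} is $\widehat m_0=m$ with $C=\delta=1$. The tests of \cite{DJ} have the
critical values
\begin{equation}\label{eq:crit}
\widehat\alpha^{(k)}_{j:m}=\min\Bigl(g\Bigl(\frac{j\wedge k}{\widehat m_0}\Bigr),\lambda\Bigr).
\end{equation}
Since $g$ is non-decreasing and $\widehat m_0\ge Cm$, we have
\begin{equation}\label{eq:env}
\widehat\alpha^{(k)}_{j:m}\le c_j:=\min\Bigl(g\Bigl(\frac{j\wedge k}{Cm}\Bigr),\lambda\Bigr)<1.
\end{equation}
Put $g^{-1}(\lambda)=\sup\{t:g(t)\le\lambda\}$ and
$B=\min(g^{-1}(\lambda),k/(Cm))$. The procedure corrections are
\begin{equation}\label{eq:Ck}
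\Cad=\frac1\alpha\sup_{\delta/m\le t\le B}\frac{g(t)}t,\qquad
\Cdet=\frac1\alpha\max_{1\le j\le\lfloor mB\rfloor}\frac{g(j/m)}{j/m},
\end{equation}
the second one being used in the deterministic case only. Their definition
presupposes $B\ge\delta/m$, which we assume. They are finite because
$g(B)\le\lambda$.

The constants \eqref{eq:Ck} take no account of $g$ to the right of $B$ and
$\lfloor mB\rfloor/m$, respectively. They can therefore be expected to describe
the test only if the critical values stop growing at these points:
\begin{equation}\label{eq:T}
(\mathrm T^{\mathrm{ad}})\quad c_m\le g(B),\qquad\qquad
(\mathrm T^{\mathrm{det}})\quad c_m\le g(\lfloor mB\rfloor/m).
\end{equation}
These conditions are not stated in \cite{DJ}, but they are used in its Section
6.1. The first enters through the inequality
$\widehat\alpha_{R:m}\le g((R/\widehat m_0)\wedge B)$. The second enters when all
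$m$ critical values are represented by a measure on
$\{1,\ldots,\lfloor mB\rfloor\}$. Both hold if $g(k/(Cm))\le\lambda$, since then
$B=k/(Cm)$. Condition $(\mathrm T^{\mathrm{ad}})$ also holds for every continuous
$g$, see Section \ref{sec:proofmain}.

\section{Main results}\label{sec:main}

\subsection{Procedures based on general generating functions}

\begin{theorem}[cf.\ {\cite[Theorem 3.1]{DJ}}]\label{thm:main}
The SU test with the critical values \eqref{eq:crit} satisfies the following
bounds.
\begin{enumerate}
\item[(i)] (BI bound) Assume BI, and let $\widehat m_0$ be a function of
$(\widehat F_m(t))_{t\ge\lambda}$. Under $(\mathrm T^{\mathrm{ad}})$,
\[
\FDR\le\frac{m_0}m\,\alpha\,C^{-1}\Cad .
\]
In the deterministic case, $(\mathrm T^{\mathrm{det}})$ gives
$\FDR\le(m_0/m)\,\alpha\,\Cdet$.

\item[(ii)] (Arbitrary dependence, deterministic case) Under
$(\mathrm T^{\mathrm{det}})$,
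\[
\FDR\le\frac{m_0}m\,\alpha\Bigl(\sum_{1\le i\le mB}\frac1i\Bigr)\Cdet .
\]

\item[(iii)] (Arbitrary dependence, arbitrary estimator) If $g$ is continuous, or
more generally if $(\mathrm T^{\mathrm{ad}})$ holds, then
\[
\FDR\le\frac{m_0}m\,\alpha\,C^{-1}h(CmB)\,\Cad
\le\frac{m_0}m\,\alpha\,C^{-1}\Bigl(1+\log\frac{mB}\delta\Bigr)\Cad .
\]
\end{enumerate}
\end{theorem}

In \cite{DJ}, parts (ii) and (iii) each carry a smallness condition, and (iii)
assumes that $g$ is absolutely continuous. None of this is needed here. The first
inequality in (iii) sharpens the original one. Since $CmB\le k$, its dependence
factor $h(CmB)$ is at most $\sum_{i\le k}1/i$, whatever $C$ and $\delta$ are.

\subsection{General FDR upper bounds}

The two situations differ only in the order of a maximum and an integral.

\begin{theorem}\label{thm:area}
Consider an SU test with $\widehat\alpha_{j:m}\le c_j$ for arbitrary constants
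$0<c_1\le\ldots\le c_m<1$, and put $f_j(u)=\mathbf 1\{u\le c_j\}/j$.
\begin{enumerate}
\item[(a)] Under arbitrary dependence,
$\displaystyle\FDR\le m_0\int_0^1\max_jf_j(u)\,\mathrm du$.
\item[(b)] Assume BI. If the critical values are at most $\lambda$ and are
functions of $(\widehat F_m(t))_{t\ge\lambda}$, then
\[
\FDR\le m_0\max_j\int_0^1f_j(u)\,\mathrm du=m_0\max_j\frac{c_j}j .
\]
\end{enumerate}
\end{theorem}

For deterministic critical values both bounds are known. The integral in (a)
equals $\sum_j(c_j-c_{j-1})/j$ with $c_0=0$; see \cite{BY,Doehler} and
\cite[Theorem 3.3]{DJ}. For (b), see Guo and Rao \cite{GuoRao} and
\cite[Proposition 4.1]{HJ}. The advantage of the integral over the sum is that it
is visibly increasing in each $c_j$. An upper bound for $c_j$ can be inserted
directly, without summation by parts.

\section{Miscellaneous}\label{sec:misc}

We first show that the conditions \eqref{eq:T} cannot simply be deleted from
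parts (i) and (ii).

\begin{example}[An active cut-off]\label{ex:cut}
Take the deterministic case with $m=k=2$, $\lambda=3\alpha/4$, $I_0=\{1\}$ and
$p_2=0$, so that BI holds. Both functions below give the critical values
$\alpha/4$ and $3\alpha/4$. Hence $H_1$ is rejected iff $p_1\le3\alpha/4$, in
which case $R=2$, and $\FDR=3\alpha/8$.
\begin{enumerate}
\item[(a)] For $g(t)=\alpha t^2$ we find $B=\sqrt3/2$, $\lfloor mB\rfloor=1$ and
$\Cdet=1/2$. The smallness condition $(\sum_{i\le mB}1/i)\,\Cdet<1$ of \cite{DJ}
is met. Yet (ii) and the deterministic bound in (i) would give
$\FDR\le\alpha/4$.
\item[(b)] Let $g(t)=\alpha t/2$ for $t\le1/2$ and $g(t)=\alpha$ for $t>1/2$.
Then $B=1/2$ and $\Cad=1/2$, and the first bound in (i) would give
$\FDR\le\alpha/4$.
\end{enumerate}
\end{example}

Next we show that our proof misses no case in which the original bounds are true.
The configuration below is also used, for linear critical values, in
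\cite[Section 6.6]{CI}.

\begin{proposition}\label{prop:sharp}
For $\widehat\alpha_{j:m}=c_j$, each bound of Theorem \ref{thm:area} is attained
by a model with $m_0=1$, which in case (b) satisfies BI.
\end{proposition}

Fix $m,k,g,\lambda,C$ and $\delta$. Each assertion of \cite[Theorem 3.1]{DJ} says
that $\FDR\le m_0\gamma$ for a certain constant $\gamma$ and for all models and
estimators in its scope. The estimator $\widehat m_0=Cm$ is always in that scope,
and its critical values are the $c_j$ of \eqref{eq:env}. By Proposition
\ref{prop:sharp}, the assertion can be true only if $\gamma$ is at least the
corresponding area in Theorem \ref{thm:area}. Consequently, \emph{whenever one of
the original assertions is true, with or without \eqref{eq:T}, it follows from
Theorem \ref{thm:area}.}

\begin{remark}
No test of the form \eqref{eq:crit} is excluded by \eqref{eq:T}. Passing from $g$
to $g\wedge\lambda$ leaves the test unchanged and makes \eqref{eq:T} true, so
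Theorem \ref{thm:main} applies with the constants of $g\wedge\lambda$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Sections \ref{sec:proofarea} and \ref{sec:proofmain} together form the complete
proof of the main theorem.

\subsection{Proof of Theorem \ref{thm:area}}\label{sec:proofarea}

Put $W_i=1/R$ if $H_i$ is rejected and $W_i=0$ otherwise, so that
$\FDR=\sum_{i\in I_0}\E(W_i)$. Fix $i\in I_0$. Rejection of $H_i$ implies
$p_i\le\widehat\alpha_{R:m}\le c_R$, and therefore
\begin{equation}\label{eq:W}
W_i=f_R(p_i)\quad\text{whenever $H_i$ is rejected.}
\end{equation}

\underline{(a):} By \eqref{eq:W}, $W_i\le\max_jf_j(p_i)$. Take expectations.

\underline{(b):} Let $R^{(i)}\ge1$ be the value of \eqref{eq:SU} when $p_i$ is
replaced by $0$. This replacement does not alter $\widehat F_m$ on
$[p_i,\infty)$. If $H_i$ is rejected, that interval contains $[\lambda,\infty)$
and every $\widehat\alpha_{j:m}$ with $j\ge R$. The critical values are then
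unchanged, and so are the inequalities in \eqref{eq:SU} for $j\ge R$. This gives
$R^{(i)}=R$. Hence $W_i\le f_{R^{(i)}}(p_i)$ in all cases. Since $R^{(i)}$ is
independent of $p_i$, we get
$\E(W_i)\le\E(c_{R^{(i)}}/R^{(i)})\le\max_jc_j/j$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Let $(b,C_k)=(B,\Cad)$ under $(\mathrm T^{\mathrm{ad}})$, and
$(b,C_k)=(\lfloor mB\rfloor/m,\Cdet)$ under $(\mathrm T^{\mathrm{det}})$. In
either case the point $t_j=\min(j/(Cm),b)$ belongs to the range of the supremum
that defines $C_k$. By \eqref{eq:env} and $c_j\le c_m\le g(b)$,
\begin{equation}\label{eq:key}
c_j\le g(t_j)\le\alpha C_k\,t_j=a\min(j,s),
\qquad\text{where } a=\frac{\alpha C_k}{Cm},\quad s=Cmb.
\end{equation}

\underline{(i):} By \eqref{eq:key}, $c_j/j\le a$. Theorem \ref{thm:area}(b)
gives $\FDR\le m_0a$, which is the claim in both cases.

\underline{(ii) and (iii):} By \eqref{eq:key}, $0<u\le c_j$ implies $u\le as$ and
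$j\ge\lceil u/a\rceil$. Theorem \ref{thm:area}(a) gives
\[
\FDR\le m_0\int_0^{as}\frac{\mathrm du}{\lceil u/a\rceil}=m_0\,a\,h(s).
\]
For $s=\lfloor mB\rfloor$ this is (ii). For $s=CmB$ it is (iii), because
$h(CmB)\le h(mB/\delta)\le1+\log(mB/\delta)$ by \eqref{eq:h}.

Finally, a continuous $g$ satisfies $(\mathrm T^{\mathrm{ad}})$. If $B=k/(Cm)$,
this is immediate from \eqref{eq:env}. Otherwise $g>\lambda$ to the right of $B$,
and so $g(B)\ge\lambda\ge c_m$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $I_0=\{1\}$, and let $J$ be a function of $p_1$ with values in
$\{1,\ldots,m\}$. Set $p_l=0$ for $2\le l\le J$ and $p_l=1$ for $l>J$. Since
$c_m<1$, we have $R\le J$. If $p_1\le c_J$, then $R=J$ and $H_1$ is rejected.
Otherwise $H_1$ is not rejected. Thus $V/R=f_J(p_1)$. For (a), let $J$ be the
smallest maximizer of $j\mapsto f_j(p_1)$. For (b), let $J$ be a constant that
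maximizes $c_j/j$; then BI holds. \qed

\end{document}
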